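# Meta-Learning a Preconditioned First-Order Optimizer over Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned optimizers are usually trained by differentiating through several inner steps. For shifted least-squares tasks, Gautam, Pfrommer and Sojoudi proved that meta-training a full matrix preconditioner converges linearly when only one step is unrolled. We prove global convergence for every horizon and every weighting of the inner losses, under the same assumption on the tasks, and we determine the optimal convergence exponent. It depends only on the first inner step $\tau$ that enters the meta-loss. After $k$ meta-steps, the excess loss on a new task decays geometrically for $\tau=1$, as $O(k^{-2})$ for $\tau=2$, and as $O(k^{-1})$ for $\tau\ge3$. Neither exponent can be improved. In particular, for every $\tau\ge3$ and $n\ge4$ we construct a meta-training run whose error is $\Theta(k^{-n/(n-1)})$.

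## I. Introduction

Meta-learning replaces the manual design of an update rule by training on related optimization tasks. The rule is unrolled for $T$ steps, and its parameters are adjusted by gradient descent (GD) on the resulting loss. Gautam, Pfrommer and Sojoudi [1] analyzed this procedure for DCO General Descent (DCOGD), a rule obtained from differentiable convex optimization (DCO) whose parameter is an arbitrary square matrix. Their main theorem concerns least-squares tasks with a common feature matrix. If $T=1$ and the initial errors of the training tasks span the parameter space, the loss on any new task converges linearly to its minimum.

Their proof rests on strong convexity of the one-step meta-loss. For $T\ge2$, the loss of the last iterate is a polynomial of degree $2T$ in the preconditioner. In dimension at least two it is nonconvex, and its minimizers correspond to a singular variety of nilpotent matrices. Both the convergence of meta-training and its speed then require a different analysis.

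### A. Contributions

We extend [1, Theorem 1] to all horizons with no further assumption on the tasks or the initialization. The meta-loss may be any nonzero nonnegative combination of the losses along the inner trajectory. If $\tau$ is the first step with positive weight, the results are as follows.

| First weighted step | Excess target loss (Theorem 1) | Rate attained (Theorem 2) |
|---|---|---|
| $\tau=1$ | $O((1-\epsilon)^k)$ | |
| $\tau=2$ | $O(k^{-2})$ | $\Theta(k^{-2})$ |
| $\tau\ge3$ | $O(k^{-1})$ | $\Theta(k^{-n/(n-1)})$ for every $n\ge4$ |

The theorem of [1] is the case $\tau=T=1$. Our main technical contributions are a sharp gradient inequality for the square of a nonsymmetric matrix and the construction in the last row. The latter shows that the rate $k^{-\tau/(\tau-1)}$, suggested by the scalar case and by the work below, fails for every $\tau\ge3$.

### B. Related Works

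*1) Meta-Learning:* Wang et al. [2] prove convergence of meta-training at any horizon for a scalar step size, where the loss of the last iterate is still convex. Sambharya and Stellato [3] solve two- and three-step lookahead problems for scalar step sizes. Fahy et al. [4] learn matrix preconditioners through a sequence of one-step problems. Song et al. [5] analyze the training of a neural optimizer. These results do not cover an unconstrained matrix shared by several steps.

*2) Products of Matrices:* The closest multi-step result is that of Gatmiry et al. [6] on looped linear transformers, which implement preconditioned GD. For $T$ loops and Gaussian data with identity covariance, they obtain $\|\nabla f\|\ge c f^{1-1/(2T)}$ above a noise floor, using the eigenvalues of symmetric matrices. For a product of $T$ *independent* matrices fitted to a nonzero target, Elhishi et al. [7] prove the same exponent at every width, which gives the rate $O(k^{-T/(T-1)})$. The two-factor case is due to Josz and Ouyang [8]. We show that for a shared nonsymmetric matrix and general data, this exponent holds at depth two and fails at every greater depth.

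We use several established ideas. The $O(1/k)$ estimate is the usual argument for weakly quasi-convex functions [9]. The path-length estimate is due to Łojasiewicz, and [10] gives a discrete version. Our normal form is in the spirit of Arnold [11], and the slow trajectory is selected by a version of Ważewski's retract method [12].

### C. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $\|\cdot\|_{\rm op}$ for the operator norm, $|x|$ for the $\ell_1$-norm, and $M^\top$ for the transpose. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. Finally, $x_{i:j}=x_ix_{i+1}\cdots x_j$.

## II. Background

This section recalls the update rule and two standard estimates for descent sequences.

### A. DCO General Descent

Given a loss $l$ and a matrix $B\in\mathbb R^{p\times p}$, the DCOGD update of [1] is
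$$
\theta^{(t+1)}=\arg\min_\theta\Big\{(B\nabla l(\theta^{(t)}))^\top\theta+\tfrac12\|\theta-\theta^{(t)}\|^2\Big\}=\theta^{(t)}-B\nabla l(\theta^{(t)}). \tag{1}
$$

### B. Descent Sequences

Let $f_k\ge0$ and $\nabla f_k$ be the values and gradients along a sequence with step sizes $\eta_k\ge0$. Suppose that, for some $0<\beta<1/2$,
$$
f_{k+1}\le f_k-\tfrac{\eta_k}{2}\|\nabla f_k\|^2,\qquad \|\nabla f_k\|\ge c f_k^{1-\beta}.
$$
Concavity of $v\mapsto v^\beta$ gives $f_k^\beta-f_{k+1}^\beta\ge\frac{c\beta}2\eta_k\|\nabla f_k\|$. Hence
$$
\sum_{i=j}^{k-1}\eta_i\|\nabla f_i\|\le \frac{2}{c\beta}f_j^\beta. \tag{2}
$$
If $\eta_k=\eta$, convexity of $v\mapsto v^{2\beta-1}$ gives $f_{k+1}^{2\beta-1}-f_k^{2\beta-1}\ge(1-2\beta)c^2\eta/2$ while the values are positive. Hence
$$
f_k=O\big(k^{-1/(1-2\beta)}\big). \tag{3}
$$

## III. Meta-Optimization Framework

As in [1], there are $N$ training tasks
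$$
l_i(\theta)=\|X\theta-(y+X\Delta_i)\|^2,\qquad \theta\in\mathbb R^p,
$$
where $H=X^\top X$ is invertible. Put $\theta'=H^{-1}X^\top y$. Task $i$ has minimizer $\theta'+\Delta_i$, and all tasks have the same minimum $l^*$. For fixed initial parameters $\theta_i^{(1)}$, define
$$
Z_i=\theta_i^{(1)}-\Delta_i-\theta',\qquad \Sigma=\frac1N\sum_{i=1}^NZ_iZ_i^\top .
$$
The assumption of [1] is that the $Z_i$ span $\mathbb R^p$, or equivalently $\Sigma\succ0$. The target task has the same form, with an arbitrary initial error $Z$.

### A. Inner Optimization Loop

Each update (1) multiplies the error by
$$
A=I-2BH=-2(B-B^*)H,\qquad B^*=\tfrac12H^{-1}.
$$
The excess loss of task $i$ after $t$ steps is therefore $\|XA^tZ_i\|^2$.

### B. Meta-Learning Loop

Fix weights $\omega_1,\dots,\omega_T\ge0$, not all zero, and let $\tau=\min\{t:\omega_t>0\}$. Up to an additive constant, the meta-loss is
$$
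f=\sum_{t=\tau}^T\frac{\omega_t}{N}\sum_{i=1}^N\big(l_i(\theta_i^{(t+1)})-l^*\big)=\sum_{t=\tau}^T\omega_t\|H^{1/2}A^t\Sigma^{1/2}\|^2. \tag{4}
$$
We regard $f$ as a function of either $B$ or $A$. Unless indicated otherwise, $\nabla f$ is the gradient in $B$.

*Remark 1.* Algorithm 1 of [1] uses only the last iterate, so it is the case $\tau=T$. Summing the losses along the whole trajectory is a case of $\tau=1$.

### C. Meta-Training

The meta-optimizer is GD:
$$
B^{(k+1)}=B^{(k)}-\eta\nabla f(B^{(k)}). \tag{5}
$$
For $R>0$, let $L$ be the maximum of $\|\nabla^2f\|_{\rm op}$ on the ball $\|B-B^*\|\le2R$. We write $f_k=f(B^{(k)})$. We denote by $l^{(k)}_{\rm target}$ the target loss after $\tau$ inner steps with the matrix $B^{(k)}$.

## IV. Theory

We first establish convergence at every horizon, and then show that the exponents are optimal.

### A. Convergence at Every Horizon

**Theorem 1.** *Suppose that $\{Z_i\}_{i=1}^N$ span $\mathbb R^p$. Run (5) from any $B^{(1)}$, with $R\ge\|B^{(1)}-B^*\|$ and $0<\eta\le1/L$. Then every target task satisfies*
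$$
l^{(k)}_{\rm target}-l^*\le\frac{Z^\top\Sigma^{-1}Z}{\omega_\tau}\,f_k,
$$
*and the following bounds hold.*

*(a) For every $\tau$, $f_k\le R^2/(2\tau\eta k)$.*

*(b) If $\tau=1$, then $f_k\le\frac12LR^2(1-\epsilon)^{k-1}$, where $\epsilon=8\eta\omega_1\lambda_{\min}(H)\lambda_{\min}(H\Sigma H)$.*

*(c) If $\tau=2$, then $f_k=O(k^{-2})$.*

*Proof.* The bound on the target loss follows from
$$
\|XA^\tau Z\|\le\|H^{1/2}A^\tau\Sigma^{1/2}\|\,\|\Sigma^{-1/2}Z\|.
$$
The rest has three steps: we use homogeneity to prove (a) and (b), construct a short direction that rescales $A^2$, and deduce (c).

**Step 1: Homogeneity.** Let $\|B-B^*\|\le R$. Since $\nabla f(B^*)=0$, we have $\|\nabla f(B)\|\le LR$. A step of size $s\le1/L$ thus stays in the ball of radius $2R$, and
$$
f(B-s\nabla f)\le f-\tfrac s2\|\nabla f\|^2,\qquad \|\nabla f\|^2\le2Lf. \tag{6}
$$
The second inequality follows from the first with $s=1/L$, because $f\ge0$.

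The $t$-th term of (4) is homogeneous of degree $2t$ in $B-B^*$. By Euler's identity,
$$
\langle\nabla f,B-B^*\rangle\ge2\tau f. \tag{7}
$$
Expanding the square and using (6) and (7), we obtain
$$
\|B-\eta\nabla f-B^*\|^2\le\|B-B^*\|^2-(4\tau-2)\eta f\le\|B-B^*\|^2-2\tau\eta f. \tag{8}
$$
So the iterates remain in the ball of radius $R$, the values $f_k$ are nonincreasing, and $\sum_kf_k\le R^2/(2\tau\eta)$. This proves (a).

If $\tau=1$, the first term of (4) gives
$$
f\ge4\omega_1\lambda_{\min}(H)\lambda_{\min}(H\Sigma H)\|B-B^*\|^2.
$$
Then (8) contracts $\|B-B^*\|^2$ by the factor $1-\epsilon$. Since $f\le\frac L2\|B-B^*\|^2$, part (b) follows.

**Step 2: A short direction.** We claim that for every $\kappa\ge2$ and every matrix $A$, with $\mu=\|A^2\|$, there is a matrix $V$ such that
$$
\|V\|\le2\sqrt p\,\kappa^p\sqrt\mu,\qquad\|AV+VA-A^2\|\le2\mu/\kappa. \tag{9}
$$
If $\mu=0$, take $V=0$. Otherwise, one of the $p+1$ intervals $(\kappa^j\sqrt\mu,\kappa^{j+1}\sqrt\mu]$, $0\le j\le p$, contains no singular value of $A$. Call it $(\vartheta,\kappa\vartheta]$.

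Split the singular value decomposition as $A=A_++A_-$, according to whether the singular values lie above or below this interval. Let $P$ and $Q$ be the orthogonal projections onto the row and column spaces of $A_+$. Then
$$
A_+=AP=QA,\qquad A_-=A(I-P)=(I-Q)A,\qquad\|A_-\|_{\rm op}\le\vartheta.
$$
The pseudoinverse $A_+^\dagger$ has operator norm at most $1/(\kappa\vartheta)$. It satisfies $PA=A_+^\dagger A^2$, $AQ=A^2A_+^\dagger$ and $PQ=A_+^\dagger A^2A_+^\dagger$. Consequently
$$
\|PA\|,\ \|AQ\|\le\frac{\mu}{\kappa\vartheta},\qquad\|PQ\|\le\kappa^{-2}.
$$
Set
$$
V=A_-+PAP-\tfrac12(I-P)A_-(I-Q).
$$
Its norm is at most $\frac32\sqrt p\,\vartheta+\mu/(\kappa\vartheta)$, which gives the first bound in (9). Multiplication yields
$$
AV=AA_-+A_+^2-\tfrac12A_-^2(I-Q),\qquad VA=A_-A+PQA^2-\tfrac12(I-P)A_-^2.
$$
Adding these identities gives
$$
AV+VA-A^2=PQA^2+\tfrac12A_-^2Q+\tfrac12PA_-^2 .
$$
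Both $A_-^2Q=A_-(I-Q)(AQ)$ and $PA_-^2=(PA)(I-P)A_-$ have norm at most $\mu/\kappa$. This proves (9).

**Step 3: The gradient inequality.** Let $\tau=2$ and $\|B-B^*\|\le R$. Then $A$ is bounded and $f\asymp\mu^2$. For $t\ge2$, the derivative of $A^t$ in the direction $V$ is
$$
A^{t-2}(AV+VA)+\sum_{j=0}^{t-3}A^jVA^{t-1-j}.
$$
Every term of the sum contains the factor $A^2$, so this derivative differs from $A^t$ by at most $C(\kappa^{-1}+\|V\|)\mu$. Therefore
$$
\langle\nabla_Af,V\rangle\ge\big(2-C(\kappa^{-1}+\|V\|)\big)f,
$$
with $C$ independent of $\kappa$.

Fix $\kappa$ large. By (9), there is $\mu_0>0$ such that the right side is at least $f$ whenever $\mu\le\mu_0$. Since $\|V\|\le Cf^{1/4}$, we get $\|\nabla f\|\ge cf^{3/4}$ in that range. For $\mu>\mu_0$, the same inequality follows from (7), which gives $\|\nabla f\|\ge4f/R$. Now (3) with $\beta=1/4$ proves (c). ∎

Thus the $N=p$ generic tasks that suffice in [1] suffice at every horizon. Moreover, any positive weight on the first step preserves the full conclusion of [1], namely linear convergence to a one-step solver.

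### B. Optimality of the Exponents

**Theorem 2.** *Fix the weights in (4).*

*(a) Let $\tau=2$, $p=1$, $\Sigma>0$ and $Z\neq0$. Every run in Theorem 1 with $B^{(1)}\ne B^*$ satisfies $l^{(k)}_{\rm target}-l^*=\Theta(k^{-2})$.*

*(b) Let $\tau\ge3$ and let $n\ge4$ be an integer. There are a dimension $p\le2n\tau(\tau+1)$, a feature matrix, $N=p$ training tasks whose $Z_i$ span $\mathbb R^p$, and a target task with the following property. For every $R>0$ and $0<\eta\le1/L$, some initialization with $\|B^{(1)}-B^*\|\le R$ satisfies*
$$
l^{(k)}_{\rm target}-l^*=\Theta\big(k^{-n/(n-1)}\big),\qquad f_k=\Theta\big(k^{-n/(n-1)}\big).
$$

*Proof.* For (a), both $f$ and the excess target loss are comparable to $(B-B^*)^4$, and $|f'|^2\le Cf^{3/2}$. Since $f''(B^*)=0$, we have $|f'(B)|<L|B-B^*|$ for $B\neq B^*$. Hence no iterate equals $B^*$. Smoothness gives $f_{k+1}\ge f_k-Cf_k^{3/2}$. As $f_k\to0$, it follows that $f_{k+1}^{-1/2}\le f_k^{-1/2}+C$ for large $k$. Thus $f_k\ge ck^{-2}$, and Theorem 1(c) gives the upper bound.

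For (b), we arrange that $A^\tau$ behaves like a product of $n$ small numbers. Steps 1–3 construct the tasks. Steps 4–6 identify a valley of $f$ in which GD stays while these numbers are comparable. Steps 7–8 find a trajectory along which they remain comparable forever, and compute its rate. The constants $C_0,C_1,C_2\ge1$ depend only on $n$ and $\tau$.

**Step 1: A sequence of monomials.** In the variables $x_1,\dots,x_n$, form the following blocks of length $\tau$:
$$
\begin{aligned}
\Lambda_j&=(x_{1:j-1},\ x_j,\ x_{j+1:n},\ 1,\dots,1),&&2\le j\le n-1,\\
\Lambda_j'&=(x_{1:j},\ 1,\ x_{j+1:n},\ 1,\dots,1),&&2\le j\le n-2.
\end{aligned}
$$
Concatenate $\Lambda_2,\Lambda_2',\Lambda_3,\dots,\Lambda_{n-2}',\Lambda_{n-1}$ to obtain monomials $a_1(x),\dots,a_E(x)$, where $E=\tau(2n-5)$. Call an index $e$ *frozen*, *slow* or *fast* when $a_e$ has degree $0$, $1$ or at least $2$, respectively. Each $x_j$ equals $a_e$ for exactly one slow index.

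For $0\le i\le E-\tau$, *window* $i$ consists of the indices $i+1,\dots,i+\tau$. Its monomials have product $x_{1:n}$, with two exceptions:

- A window starting at the second entry of $\Lambda_j$ has product $x_jx_{1:n}$.
- A window starting at the third entry of $\Lambda_j'$ has product $x_{j+1}x_{1:n}$.

Call $i$ *critical* if its product is $x_{1:n}$.

Let $r\in\mathbb R^E$ vanish on the slow indices, and put $\bar r_i=r_{i+1}+\dots+r_{i+\tau}$. We claim that
$$
\|r\|_\infty\le C_1\Big(\max_{i,i'\text{ critical}}|\bar r_i-\bar r_{i'}|+\max_{e\text{ frozen}}|r_e|\Big). \tag{10}
$$
The right side is a seminorm, so it suffices to show that it vanishes only at $r=0$. If it vanishes, only the first and third entries of each block of $r$ can be nonzero. In every block but the last, a critical window starts at the second or third entry. Comparing this window with the block itself shows that consecutive blocks have equal first entries. The first entry of $\Lambda_2$ is slow, so all first entries vanish. All block sums are equal, so the third entries are equal too. They vanish because the third entry of $\Lambda_{n-1}$ is slow. This proves (10).

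**Step 2: A normal form.** Let $\mathbb R^p$ be the orthogonal sum of spaces $\mathcal V_i$, indexed modulo $E+2$. For $0\le i\le E$, the space $\mathcal V_i$ has an orthonormal basis $h_{i,0},\dots,h_{i,\tau-1},s_i$. The space $\mathcal V_{E+1}$ has only the $\tau$ vectors $h_{E+1,j}$. Thus
$$
p=(E+2)\tau+E+1\le2n\tau(\tau+1).
$$
Call a matrix *graded* if it maps each $\mathcal V_i$ into $\mathcal V_{i+1}$.

Let $w\in\mathbb R^E$. Let $u$ be a collection of vectors $u_i\in\mathcal V_{i+\tau}$, one for each $i$, together with scalars $b_0,\dots,b_E$. Define a graded matrix $S=S(w,u)$ by
$$
Sh_{i,j}=h_{i+1,j+1}\ \ (j\le\tau-2),\qquad Sh_{i+\tau-1,\tau-1}=u_i,\qquad Ss_i=w_{i+1}s_{i+1}+b_ih_{i+1,0},
$$
omitting the term in $w$ when $i=E$. Put $J=S(0,0)$, so that $J^\tau=0$.

Every graded $A$ near $J$ can be written as
$$
A=G\,S(w,u)\,G^{-1}, \tag{11}
$$
with $G,w,u$ smooth functions of $A$. To see this, put $\hat h_{i,j}=A^jh_{i-j,0}$. Successively for $i=E,E-1,\dots,0$, expand
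$$
As_i=w_{i+1}\hat s_{i+1}+b_i\hat h_{i+1,0}+\sum_{j=1}^{\tau-1}q_{i,j}\hat h_{i+1,j},
$$
again omitting the first term when $i=E$, and set $\hat s_i=s_i-\sum_{j=1}^{\tau-1}q_{i,j}\hat h_{i,j-1}$. Near $J$, the hatted vectors form a basis of each $\mathcal V_i$, and $A\hat s_i=w_{i+1}\hat s_{i+1}+b_i\hat h_{i+1,0}$. The map $G$ from the original basis to the hatted one gives (11). When $A=S(w,u)$, this construction returns $G=I$ and the same $(w,u)$.

Define the window products $m_i=w_{i+1}\cdots w_{i+\tau}$ for $0\le i\le E-\tau$, and put $\zeta=(m,u)$. Then
$$
S(w,u)^\tau=\mathcal L\zeta+\mathcal E(w,u)u. \tag{12}
$$
Here $\mathcal E(w,u)$ is a linear map that depends polynomially on $(w,u)$ and vanishes at $(0,0)$. The injective linear map $\mathcal L$ is given by
$$
(\mathcal L\zeta)h_{i,j}=J^ju_{i-j},\qquad(\mathcal L\zeta)s_i=m_is_{i+\tau}+b_ih_{i+\tau,\tau-1},
$$
with the term in $m$ omitted for $i>E-\tau$.

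To verify (12), write $S=J+W+U$, where $W$ is linear in $w$ and $U$ is linear in $u$. Since $JW=WJ=0$, the terms of $S^\tau$ without $U$ sum to $W^\tau=\mathcal L(m,0)$. The terms $J^jUJ^{\tau-1-j}$ sum to $\mathcal L(0,u)$. Every other term contains $U$ and a further factor $U$ or $W$.

**Step 3: The tasks.** For each $i$, define
$$
\begin{aligned}
\sigma_{i,1}&=h_{i,0}-h_{i,1},&\pi_{i,1}&=h_{i+\tau,2},\\
\sigma_{i,2}&=h_{i,1}+s_i,&\pi_{i,2}&=h_{i+\tau,0}+h_{i+\tau,1}-s_{i+\tau},\\
\sigma_{i,3}&=h_{i,1},&\pi_{i,3}&=h_{i+\tau,0}+h_{i+\tau,1},
\end{aligned}
$$
except that $\sigma_{i,2}=\pi_{i,2}=0$ when $i$ is not a critical window. For $K\ge1$, let
$$
H=K^{-3}I+\sum_i\sum_{\alpha=1}^3K^{5-2\alpha}\pi_{i,\alpha}\pi_{i,\alpha}^\top,\qquad
\Sigma=K^{-3}I+\sum_i\sum_{\alpha=1}^3K^{5-2\alpha}\sigma_{i,\alpha}\sigma_{i,\alpha}^\top .
$$
Take $X=H^{1/2}$, let $Z_1,\dots,Z_p$ be the columns of $\sqrt p\,\Sigma^{1/2}$, and let the target have $Z=s_0$.

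Regarding $m$ and $u$ as free variables, define the norm
$$
\|\zeta\|_K=\|H^{1/2}(\mathcal L\zeta)\Sigma^{1/2}\|.
$$
Let $\zeta^\circ=(m^\circ,u^\circ)$, where $m^\circ$ is the indicator of the critical windows, $u_i^\circ=h_{i+\tau,0}$ and $b_i^\circ=0$. There is a constant $C_0$, independent of $K$, such that
$$
\|\zeta^\circ\|_K\le C_0,\qquad
\max_{i,i'\text{ critical}}|m_i-m_{i'}|\le\frac{C_0}{K}\|\zeta\|_K,\qquad
\|(m,0)\|_K\le C_0K\|m\|_\infty. \tag{13}
$$

To prove this, put $M=\mathcal L\zeta$ and expand $\|\zeta\|_K^2=\operatorname{tr}(M^\top HM\Sigma)$ as a sum of squares. The only terms whose coefficients can exceed one are
$$
K^{10-2\alpha-2\alpha'}(\pi_{i,\alpha}^\top M\sigma_{i,\alpha'})^2,\qquad\alpha+\alpha'\le4.
$$
The matrix $\mathcal L\zeta^\circ$ sends $h_{i,j}$ to $h_{i+\tau,j}$, and it sends $s_i$ to $s_{i+\tau}$ for critical $i$. All six types of term therefore vanish at $\zeta^\circ$, which gives the first bound.

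Next, let $d_i$ and $d_i'$ be the coefficients of $h_{i+\tau,0}$ and $h_{i+\tau,1}$ in $u_i$. Because $\tau\ge3$,
$$
\pi_{i,1}^\top M\sigma_{i,3}=d_{i-1}',\qquad
\pi_{i,3}^\top M\sigma_{i,1}=d_i+d_i'-d_{i-1},\qquad
\pi_{i,2}^\top M\sigma_{i,2}=d_{i-1}-m_i,
$$
where the last identity holds for critical $i$. Each of these numbers has absolute value at most $\|\zeta\|_K/K$. Hence $|d_i-d_{i-1}|\le2\|\zeta\|_K/K$ for all $i$, and the second bound follows.

The third bound follows from
$$
\|(m,0)\|_K^2=\sum_im_i^2\,(s_{i+\tau}^\top Hs_{i+\tau})(s_i^\top\Sigma s_i)\le4K^2\sum_im_i^2.
$$

We now fix
$$
C_2=C_1(16e^\tau C_0^2+1),\qquad K=4\tau^2C_2^2 .
$$
This completes the definition of the tasks.

**Step 4: The loss near $J$.** A GD step of size $s$ sends $A$ to $A-4s(\nabla_Af)H^2$, where
$$
\nabla_Af=2\sum_t\omega_t\sum_{j=0}^{t-1}(A^\top)^jHA^t\Sigma(A^\top)^{t-1-j}.
$$
Since $H$ and $\Sigma$ preserve every $\mathcal V_i$, GD preserves graded matrices. We work in that subspace from now on.

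The substitution $A\mapsto\lambda A$, followed by division of $f$ by $\lambda^{2\tau}\omega_\tau$, replaces $\omega_t$ by $\lambda^{2(t-\tau)}\omega_t/\omega_\tau$ and $R$ by $R/\lambda$. It maps GD trajectories to GD trajectories and leaves $\eta L$ unchanged. By taking $\lambda$ small, we may therefore assume the following:

- $\omega_\tau=1$, and the later weights are as small as we wish.
- The ball $\|B-B^*\|\le R$ contains every $B$ with $\|A-J\|\le1$.

Write $f=\|F\|^2$, where $F=(\sqrt{\omega_t}H^{1/2}A^t\Sigma^{1/2})_{t\ge\tau}$. By (11) and (12),
$$
A^t=A^{t-\tau}G(\mathcal L\zeta+\mathcal E(w,u)u)G^{-1}.
$$
Thus $F=\mathcal M(A)\zeta$ for a smooth family of linear maps $\mathcal M(A)$. For every vector $v$, the component $t=\tau$ of $\mathcal M(J)v$ has norm $\|v\|_K$. If the later weights are small enough, then on a small neighborhood $\mathcal U$ of $J$ we have
$$
\tfrac34\|v\|_K\le\|\mathcal M(A)v\|\le\tfrac43\|v\|_K\ \text{ for all }v,\qquad
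|s_\tau^\top A^\tau s_0-m_0|\le\frac{\|\zeta\|_K}{64C_0}. \tag{14}
$$
The last estimate uses $s_\tau^\top(\mathcal L\zeta)s_0=m_0$.

The map $A\mapsto(w,u)$ has the right inverse $S$, so its derivative at $J$ is surjective. After shrinking $\mathcal U$, the derivatives of $w,u,\mathcal M$ are bounded on it. Moreover, any prescribed velocity $(\dot w,\dot u)$ is induced by a graded $\dot A$ with $\|\dot A\|\le C\|(\dot w,\dot u)\|$. For this velocity,
$$
\dot F=\mathcal M\dot\zeta+O\big(\|(\dot w,\dot u)\|\,\|\zeta\|_K\big),\qquad
|\dot f|\le C\|\nabla f\|\,\|(\dot w,\dot u)\|. \tag{15}
$$

**Step 5: The valley.** Fix $\gamma>0$ so small that $A_*=S(\gamma a(0),0)$ lies in the interior of $\mathcal U$. For $A\in\mathcal U$, define $x_j=w_e/\gamma$, where $e$ is the slow index belonging to the $j$-th variable. When all $w_e$ are positive, put
$$
r_e=\log\frac{w_e}{\gamma a_e(x)},\qquad\varphi=\gamma^\tau x_{1:n}.
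$$
Note that $r$ vanishes on the slow indices. For small $\rho>0$, define
$$
\Omega=\big\{A\text{ graded}:\ \|A-A_*\|\le\rho,\ \ w>0,\ \ \|r\|_\infty\le1,\ \ \sqrt f\le8C_0\varphi\big\}.
$$
Below, $o(1)$ refers to the limit $A\to A_*$ within $\Omega$. In particular $|x|=o(1)$, $r_e=o(1)$ for frozen $e$, and $m_i=o(\varphi)$ for noncritical $i$.

We claim that, for $\rho$ small enough, the following hold on $\Omega$:
$$
\|r\|_\infty\le C_2/K\le\tfrac1{2\tau},\qquad f\asymp\varphi^2\asymp\|XA^\tau s_0\|^2, \tag{16}
$$
$$
\|\nabla f\|\ge cf^{1-1/(2n)}, \tag{17}
$$
$$
\|\nabla f\|\ge cf/|x|^2\quad\text{whenever }\sqrt f\ge4C_0\varphi. \tag{18}
$$

*Proof of (16).* By (14), $\|\zeta\|_K\le16C_0\varphi$. For critical $i$ we have $m_i=\varphi e^{\bar r_i}$ and $|\bar r_i|\le\tau$. The second bound in (13) then gives $|\bar r_i-\bar r_{i'}|\le16e^\tau C_0^2/K$ for critical $i,i'$. For small $\rho$, the frozen indices satisfy $|r_e|\le1/K$. So (10) yields $\|r\|_\infty\le C_2/K$.

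Window $0$ is critical, hence $m_0\ge e^{-1/2}\varphi\ge\varphi/2$. By (14), $s_\tau^\top A^\tau s_0\ge\varphi/4$. Therefore
$$
c\varphi^2\le\|XA^\tau s_0\|^2\le Cf\le C\varphi^2.
$$

*Proof of (17).* Let $x_j$ be the smallest coordinate of $x$. Prescribe $\dot w_e=w_e$ if the $j$-th variable divides $a_e$, and $\dot w_e=0$ otherwise. Prescribe also $\dot u=u$. Since $\|u\|\le C\varphi$, this velocity has norm $O(x_j)$.

Each critical window contains exactly one monomial divisible by the $j$-th variable, so $\dot m_i=m_i$ for critical $i$. Hence $\dot\zeta=\zeta+o(\varphi)$. By (15), $\dot F=F+o(\varphi)$, and so $\dot f\ge f$ for small $\rho$. Thus $\|\nabla f\|\ge cf/x_j$. Finally, $x_j\le C\varphi^{1/n}\le Cf^{1/(2n)}$.

*Proof of (18).* Prescribe $\dot w_e=r_ew_e$ for fast $e$, and $\dot w_e=0$ otherwise. Prescribe also $\dot u=u-\varphi u^\circ$. This velocity has norm $O(|x|^2)$.

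For critical $i$ we have $\dot m_i=\varphi\bar r_ie^{\bar r_i}+o(\varphi)$, and for the other windows $\dot m_i=o(\varphi)$. The inequality $|ve^v-(e^v-1)|\le v^2$ for $|v|\le1/2$, together with (16), gives
$$
\dot\zeta=\zeta-\varphi\zeta^\circ+(\tilde m,0),\qquad\|\tilde m\|_\infty\le\frac{\tau^2C_2^2}{K^2}\varphi+o(\varphi).
$$
By the third bound in (13) and the choice of $K$, we have $\|(\tilde m,0)\|_K\le C_0\varphi/4+o(\varphi)$. So $\|\dot\zeta-\zeta\|_K\le\frac32C_0\varphi$ for small $\rho$. Now (14) and (15) give
$$
\|\dot F-F\|\le2C_0\varphi+o(\varphi).
$$
If $\|F\|\ge4C_0\varphi$, then $\dot f=2\langle F,\dot F\rangle\ge(1-o(1))f$. The second estimate in (15) proves (18).

We now fix $\rho$. The constants $c,C$ below do not depend on the parameters $\delta$ and $\nu$ introduced next.

**Step 6: Remaining in the valley.** Define the balance of a point of $\Omega$ by
$$
g(A)=\frac{\min_jx_j}{|x|}\in(0,1/n].
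$$
We claim that for each $\delta>0$ there is $\rho_\delta>0$ with the following property. If $A\in\Omega$, $\|A-A_*\|\le\rho_\delta$ and $g(A)\ge\delta$, then a GD step of any size $s\in[0,1/L]$ stays in $\Omega$ and changes each $x_j$ by a factor of at most two.

Denote the new point by $A(s)$, and the values there by $x(s)$, $f(s)$ and $\varphi(s)$. By (6),
$$
\|A(s)-A\|\le Cs\|\nabla f\|\le C\varphi=o(\min_jx_j).
$$
For small $\rho_\delta$, the point $A(s)$ is therefore within $\rho$ of $A_*$, and $x_j(s)/x_j=1+o(1)$. Moreover,
$$
\Big|\log\frac{\varphi(s)}{\varphi}\Big|\le\frac{Cs\|\nabla f\|}{\delta|x|},\qquad
\sqrt{f(s)}\le\sqrt f\,\exp\Big(-\frac{s\|\nabla f\|^2}{4f}\Big).
$$
If $\sqrt f<4C_0\varphi$, then $\sqrt{f(s)}\le4C_0\varphi\le8C_0\varphi(s)$. Otherwise (18) gives
$$
\frac{\sqrt{f(s)}}{\varphi(s)}\le\frac{\sqrt f}{\varphi}\exp\Big(-s\|\nabla f\|\Big(\frac{c}{|x|^2}-\frac{C}{\delta|x|}\Big)\Big)\le8C_0,
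$$
provided $\rho_\delta$, and hence $|x|$, is small enough.

It remains to check the conditions on $w$ and $r$. The ratios $w_e/(\gamma a_e(x))$ are continuous in $s$. Whenever they all lie in $[e^{-1},e]$, we have $A(s)\in\Omega$, and (16) places them in $[e^{-1/2},e^{1/2}]$. By continuity they never leave this smaller interval. This proves the claim.

**Step 7: A trajectory that stays balanced.** Let $\delta<1/(2n)$. Choose a continuous function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\infty)$. Consider the auxiliary iteration that takes a GD step of size $\eta\chi(g(A_k))$ at $A_k$.

Let $D=\{\xi\in\mathbb R^n:\sum_j\xi_j=1,\ \min_j\xi_j\ge\delta\}$. For $\xi\in D$ and small $\nu>0$, start at
$$
A_1=S\big(\gamma a(\nu\xi),\ \varphi u^\circ\big),\qquad\varphi=\gamma^\tau\nu^n\xi_{1:n}.
$$
At this point $x=\nu\xi$, $r=0$ and $\zeta=\varphi\zeta^\circ+O(\nu\varphi)$. By (13) and (14), $A_1\in\Omega$ for small $\nu$. Also $\|A_1-A_*\|\le C\nu$.

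As long as $A_j,\dots,A_{k-1}\in\Omega$, the estimates (2), (16) and (17) give
$$
\|A_k-A_j\|\le Cf(A_j)^{1/(2n)}\le C\,g(A_j)^{1/n}\,|x(A_j)|. \tag{19}
$$
With $j=1$, this yields $\|A_k-A_*\|\le C\nu$. Given $\delta$, choose $\nu$ so that $C\nu\le\rho_\delta$. Each auxiliary step is then either zero or covered by Step 6. By induction, all iterates lie in $\Omega$.

Suppose that $g(A_j)\le2\delta$ for some $j$. Since $x$ is Lipschitz in $A$, (19) implies that for small $\delta$ and all $k\ge j$,
$$
g(A_k)\le\frac{2\delta+C\delta^{1/n}}{1-C\delta^{1/n}}<\frac1n. \tag{20}
$$
Fix $\delta$ so that (20) holds, and then fix $\nu$.

For each $k$, the map $\xi\mapsto x(A_k)/|x(A_k)|$ is continuous on the simplex $D$. It is the identity on the relative boundary, where all steps are zero. It must therefore attain the barycenter $(1/n,\dots,1/n)$. Otherwise, composing it with radial projection from the barycenter would retract $D$ onto its boundary, contradicting Brouwer's no-retraction theorem.

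For a point $\xi$ mapped to the barycenter, (20) shows that $g(A_j)>2\delta$ for all $j\le k$. The nested compact sets
$$
\{\xi\in D:\ g(A_j)\ge2\delta\text{ for all }j\le k\}
$$
are thus nonempty, and they have a common point. For that point $\chi=1$ at every step. The auxiliary iteration is then exactly (5), and it stays in $\Omega$ with $g\ge2\delta$ forever.

**Step 8: The rate.** Consider this trajectory, and allow constants to depend on it. Put $z_k=|x(A_k)|$. By (16) and the lower bound on $g$,
$$
l^{(k)}_{\rm target}-l^*\asymp f_k\asymp z_k^{2n}.
$$
By (3) and (17), $f_k=O(k^{-n/(n-1)})$. In particular, $z_k\to0$.

For large $k$, let $j<k$ be the last index with $z_j\ge2z_k$. Step 6 gives $z_j\le2z_{j+1}\le4z_k$. By the Cauchy–Schwarz inequality and (6),
$$
z_k\le z_j-z_k\le C\sum_{i=j}^{k-1}\eta\|\nabla f_i\|\le C\sqrt{2\eta kf_j}\le C\sqrt k\,z_k^n .
$$
Since $z_k>0$, we conclude that $z_k^{n-1}\ge c/\sqrt k$. Hence $f_k\ge ck^{-n/(n-1)}$. ∎

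Theorem 2 shows that for each fixed horizon $T\ge3$ and each $\varepsilon>0$, Algorithm 1 of [1] with DCOGD and GD has no general $O(k^{-1-\varepsilon})$ guarantee. This remains true when the constant may depend on the tasks and on the initialization, and when the initialization is required to be arbitrarily close to $B^*$.

By (3), these instances also admit no inequality $\|\nabla f\|\ge cf^{\alpha}$ near $B^*$ with $\alpha<1-1/(2n)$. In this sense, three applications of one matrix can be as degenerate as the product of $n$ independent matrices in [7].

## V. Conclusion

Meta-training DCOGD on shifted least-squares tasks converges globally at every horizon, under the spanning condition of [1]. The worst-case speed is determined by the first weighted step. Convergence is linear when that step is the first, has exponent two when it is the second, and has exponent one otherwise.

The lower bounds use specially chosen tasks and initializations, and their dimension grows as the exponent approaches one. The optimal exponent in each fixed dimension and the rate from a random initialization are not determined here.
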